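# Which notions of collusion can be learned quickly under multinomial logit demand?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A collusive price algorithm is built around a *notion of collusion*: a rule that assigns cartel prices to every value of the unknown demand parameters. We ask how the choice of this rule affects the cost of learning. We consider $n\ge2$ firms facing multinomial logit demand with unknown firm-specific intercepts and price sensitivities. Regret is the expectation of the largest realized revenue shortfall among the firms after $T$ periods. For Pareto optimal notions defined on the whole parameter space, we prove a dichotomy that needs no regularity assumptions. If the notion divides joint revenue according to a fixed monotone schedule, the minimax regret is of order $\sqrt T$ on every compact parameter box. Otherwise it is at least of order $T^{2/3}$ on some box. No such schedule always benefits all firms relative to the Nash equilibrium. For the four duopoly notions studied by Loots and den Boer (2023), the exact order is $T^{2/3}$ on every compact box, which improves their $\tilde O(T^{3/4})$ guarantee.

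**KEYWORDS** algorithmic collusion, axiomatic bargaining, demand learning, minimax regret

## 1 | INTRODUCTION

### 1.1 | Background and motivation

Asymmetric firms that cannot make side payments must use prices both to create a collusive surplus and to divide it. For a logit duopoly, Loots and den Boer (2023) observe that joint-revenue maximization (JRM) often hurts one firm. They construct three Pareto optimal alternatives that always benefit both: equal relative gains (RPO), equal absolute gains (APO), and Nash bargaining (NB). They then show how to learn any Lipschitz notion of collusion with regret $\tilde O(T^{3/4})$.

In that analysis, axioms select the notion, and the learning rate is the same whichever is selected. Yet the two steps interact. Sales at a fixed price vector reveal the level of demand and say nothing about its slopes. If the agreed division depends on the slopes, the firms must pay for price experiments to find out who is entitled to what.

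This raises the question of which divisions are cheap to learn, and whether firms can be expected to accept any of them. The answer is that the speed of learning is itself equivalent to a bargaining axiom.

### 1.2 | Related literature

Algorithms with a built-in notion of collusion are due to Meylahn and den Boer (2022), Aouad and den Boer (2021), and Loots and den Boer (2023), whose model we adopt. Wu and Zeevi (2026) study the different question of whether collusion emerges from misspecified learning.

The closest work on regret is Tossou et al. (2019). They prove upper and lower bounds of order $T^{2/3}$, up to logarithms, for learning the egalitarian solution of a repeated matrix game. We use the expectation of their regret criterion. The same exponent arises under fairness constraints in Chen et al. (2023) and Procaccia et al. (2024). These papers fix a fairness concept, whereas we classify all Pareto optimal ones within one demand model. The gap we find is analogous to the gap in the classification of finite partial-monitoring games (Bartók et al., 2014).

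Our two-point comparisons adapt the uninformative-price argument of Broder and Rusmevichientong (2012). Our trade-off inequality has the same form as the trade-off between regret and inference in Simchi-Levi and Wang (2023). Exploration by shrinking price perturbations follows den Boer and Zwart (2014).

The rules that turn out to be cheap are the monotone path solutions of bargaining theory (Thomson & Myerson, 1980), which include the proportional solutions of Kalai (1977). Axiom 3 below is a variant of Thomson and Myerson's independence of undominating alternatives. To our knowledge, these solutions have not previously been characterized by a learning rate.

### 1.3 | Contributions and insights

First, we classify Pareto optimal notions of collusion. Regret $o(T^{2/3})$ is attainable on all compact parameter boxes only if the notion is a fixed schedule for sharing revenue, and in that case the order is $\sqrt T$. The main new step is geometric. Fast learning forces the target revenues to be constant along $n$ uninformative directions in the $2n$-dimensional parameter space. These directions do not commute, and their Lie brackets force constancy along $n-1$ further directions.

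Second, we show that Pareto optimality, mutual benefit, and regret $o(T^{2/3})$ are incompatible once price sensitivities are sufficiently uncertain. The parameter ranges used by Loots and den Boer (2023) are wide enough.

Third, we determine the exact rate $T^{2/3}$ for RPO, APO, NB, and JRM, and show that no policy improves on it outside a null set of parameters. We also explain the exponent $3/4$: it is the best possible for firms that keep their joint efficiency loss at order $\sqrt T$.

### 1.4 | Organization of the paper

Section 2 treats the static model. Section 3 introduces the dynamic model and a price policy. Section 4 states the regret bounds, and Section 5 discusses them. Complete proofs are in the Supporting Information that follows.

## 2 | COLLUSION IN A STATIC PRICING OLIGOPOLY

### 2.1 | Static model

There are $n\ge2$ firms, and the parameter is $\theta=(a,b)\in\Theta:=\mathbb R^n\times(0,\infty)^n$. At prices $p\in[0,\infty)^n$, the attraction values, purchase probabilities, and expected revenues are
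$$v_j=e^{a_j-b_jp_j},\qquad \lambda_0=\frac1{1+\sum_kv_k},\qquad \lambda_j=\lambda_0v_j,\qquad r_j(p;\theta)=p_j\lambda_j .$$
The game has a unique Nash equilibrium (Li & Huh, 2011). It satisfies $b_jp_j(1-\lambda_j)=1$ for all $j$, and we denote its revenues by $r^{\rm NE}(\theta)$.

A price vector is *Pareto optimal* if no other price vector gives every firm at least as much revenue and some firm more. The revenue vectors of these prices form the *frontier* of $\theta$. Whenever $b_jp_j>1$, put
$$m_j:=p_j-\frac1{b_j},\qquad w_j:=\frac{r_j(p;\theta)}{m_j},\qquad \nu_j:=\frac{p_j}{b_jp_j-1}.$$
The first assertion below extends the description of Pareto optimal prices in Loots and den Boer (2023, Lemma 1) to $n$ firms.

**Lemma 1.** *A price vector $p$ is Pareto optimal if and only if*
$$b_jp_j>1\ \text{ for all } j\qquad\text{and}\qquad S(p;\theta):=\sum_j\frac{v_j}{b_jp_j-1}=1.\tag1$$
*The equation $S=1$ may be replaced by $\sum_jw_j=1$. For such $p$ and all $q\in[0,\infty)^n$,*
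$$\sum_j\frac{r_j(p;\theta)-r_j(q;\theta)}{m_j}=\lambda_0(q;\theta)\sum_j\frac{v_j(p_j)}{b_jm_j}\,\phi\big(b_j(q_j-p_j)\big),\tag2$$
*where $\phi(z):=1-(1+z)e^{-z}$ is positive for $z\ne0$.*

### 2.2 | Notions of collusion

Let $U\subseteq\Theta$ be a product of nonempty open intervals, possibly $U=\Theta$. A *compact box* $\Xi$ is a product of nondegenerate compact intervals contained in $U$.

A *notion of collusion* is any function $\psi:U\to[0,\infty)^n$. Its target revenues are $V(\theta):=r(\psi(\theta);\theta)$. The first two axioms are those of Loots and den Boer (2023).

**Axiom 1** (Mutual benefit). *$V_j(\theta)>r_j^{\rm NE}(\theta)$ for all $j$ and all $\theta\in U$.*

**Axiom 2** (Pareto optimality). *$\psi(\theta)$ is Pareto optimal for every $\theta\in U$.*

**Axiom 3** (Frontier independence). *If $\theta,\theta'\in U$ and $V(\theta)$ lies on the frontier of $\theta'$, then $V(\theta')=V(\theta)$.*

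We assume Axiom 2 throughout the paper. We call $\psi$ a *sharing schedule* if there are nondecreasing functions $s_1,\dots,s_n$, defined on the attained values of joint revenue, such that
$$V_j(\theta)=s_j\Big(\sum_kV_k(\theta)\Big)\qquad\text{for all } j\text{ and all }\theta\in U.$$
An example is the rule that selects the Pareto optimal prices at which firm 1 earns twice as much as firm 2 in a duopoly. No transfers are involved.

**Theorem 1.** *Every sharing schedule is continuous and frontier independent. If $U=\Theta$, every frontier independent notion is a sharing schedule.*

The converse holds because any two incomparable positive revenue vectors lie on the frontier of a common logit market. Our next result shows that Axiom 3 is restrictive.

**Theorem 2.**

*(i) Fix $a$ in the range allowed by $U$, and let $A_j:=1+\sum_{k\ne j}e^{a_k-1}$. Suppose that, for at least two firms $j$, the range of $b_j$ contains values whose ratio exceeds $A_j$. Then no notion on $U$ satisfies Axioms 1–3.*

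*(ii) For $n=2$, each of RPO, APO, NB, and JRM violates Axiom 3 on every $U$.*

Part (i) covers $U=\Theta$. It also covers the duopoly ranges $a_j\in(-1,5)$ and $b_j\in(0.001,0.019)$ of Loots and den Boer (2023), since $a=(1,1)$ gives $A_j=2<19$.

To connect Axiom 3 with learning, define
$$\Gamma_q(\theta,\theta'):=\max_j\big|(a_j'-b_j'q_j)-(a_j-b_jq_j)\big|.$$
This measures the part of the difference between $\theta$ and $\theta'$ that is visible in sales at the price vector $q$.

**Lemma 2.** *Let $\psi$ be continuous and frontier independent. For every compact box $\Xi$ there is a constant $C$ such that*
$$\|V(\theta')-V(\theta)\|\le C\big(\Gamma_{\psi(\theta)}(\theta,\theta')+\|\theta'-\theta\|^2\big)\qquad\text{for all }\theta,\theta'\in\Xi.\tag3$$
*Moreover, $\psi$ is Lipschitz on $\Xi$.*

Thus, estimation errors that are invisible at the cartel price affect the targets only to second order.

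## 3 | COLLUSION IN A DYNAMIC PRICING OLIGOPOLY

### 3.1 | Dynamic model

The firms know that $\theta$ lies in a compact box $\Xi$. In period $t$ they charge $p(t)$, and one customer chooses according to the logit probabilities. Let $d_j(t)\in\{0,1\}$ indicate a sale by firm $j$. In our lower bounds, a *policy* may randomize, may depend on $\psi$, $\Xi$, and the horizon $T$, and may use the past prices and sales of all firms.

The shortfall of firm $j$ and the *regret* of the policy are
$$R_j:=\sum_{t=1}^T\big(V_j(\theta)-d_j(t)p_j(t)\big),\qquad \mathcal R(T,\Xi):=\sup_{\theta\in\Xi}\mathbb E_\theta\Big[\max_jR_j\Big].$$
Let $\mathcal R^*(T,\Xi)$ be the infimum of $\mathcal R(T,\Xi)$ over all policies.

The maximum is inside the expectation, so a firm that is shortchanged on one sample path is not compensated by being favored on another. Loots and den Boer (2023) state their Theorem 6 for $\mathbb E[R_j]$. Their argument bounds absolute per-period losses, and therefore bounds $\mathcal R$ as well. Our upper bounds also control absolute losses. Our $T^{2/3}$ lower bounds concern $\mathcal R$, and are not claimed for the weaker criterion $\max_j\mathbb E[R_j]$.

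Finally, let $\ell_\theta(q)\ge0$ denote the quantity (2) at $p=\psi(\theta)$. The *efficiency loss* is
$$L:=\sum_{t=1}^T\ell_\theta(p(t)),\qquad \mathcal L(T,\Xi):=\sup_{\theta\in\Xi}\mathbb E_\theta[L].$$
It is a weighted loss of joint revenue in which movements along the frontier cancel to first order.

### 3.2 | A policy with revenue-neutral experiments

At a Pareto optimal price vector, the derivative of $\ln r_j$ in the direction $\nu$ is
$$\Big(\frac1{p_j}-b_j\Big)\nu_j+\sum_k\lambda_kb_k\nu_k=-1+\sum_kw_k=0.\tag4$$
An experiment in this direction changes every price, but changes no firm's revenue to first order. Write $\nu(\theta)$ for this direction at $\psi(\theta)$.

**Policy $\pi_\gamma$.** Fix $\gamma\in[1/6,1/4]$ and $\hat\theta_0\in\Xi$. In epoch $i=1,2,\dots$, put $N_i:=2^i$ and $\varepsilon_i:=N_i^{-\gamma}$.

(A) Compute $q^{i,0}:=\psi(\hat\theta_{i-1})$ and $q^{i,1}:=q^{i,0}+\varepsilon_i\nu(\hat\theta_{i-1})$.

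(B) For $z=0,1$, charge $q^{i,z}$ for $N_i$ periods. Let $f_j^{i,z}$ be the fraction of these periods in which firm $j$ sells. Firm $j$ then charges $(1+f_j^{i,z})q_j^{i,z}$ for one additional period.

(C) Let $\hat\theta_i$ minimize $\max_z\|\lambda(q^{i,z};\cdot)-f^{i,z}\|$ over $\Xi$, where $\lambda=(\lambda_1,\dots,\lambda_n)$. Ties are broken by a fixed rule.

The additional periods reveal $f^{i,z}$. Firms that start together can therefore run $\pi_\gamma$ with public prices and private sales, without knowing $T$.

## 4 | POLICY PERFORMANCE

### 4.1 | Classification of notions of collusion

We write $x_T\asymp y_T$ if $x_T/y_T$ lies between two positive constants for all large $T$. Constants may depend on $n$, $\psi$, and $\Xi$. Our main result is the following.

**Theorem 3.** *Let $\psi$ be any Pareto optimal notion of collusion on $U$. The following are equivalent.*

*(a) $\liminf_{T\to\infty}T^{-2/3}\,\mathcal R^*(T,\Xi)=0$ for every compact box $\Xi$.*

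*(b) $\mathcal R^*(T,\Xi)\asymp\sqrt T$ for every compact box $\Xi$.*

*(c) $\psi$ is continuous and frontier independent.*

*If $U=\Theta$, these statements hold if and only if $\psi$ is a sharing schedule.*

**Corollary 1.** *Under the condition of Theorem 2(i), every Pareto optimal and mutually beneficial notion has $\liminf_TT^{-2/3}\mathcal R^*(T,\Xi)>0$ on some compact box. For $n=2$, each of RPO, APO, NB, and JRM has $\mathcal R^*(T,\Xi)\asymp T^{2/3}$ on every compact box.*

These results follow from the bounds in the next two subsections.

### 4.2 | Upper bounds

**Theorem 4.** *Let $\psi$ be Pareto optimal and Lipschitz on $\Xi$. Under $\pi_\gamma$,*
$$\sup_{\theta\in\Xi}\sum_{t=1}^T\mathbb E_\theta\|r(p(t);\theta)-V(\theta)\|=O(T^{1/2+\gamma}),\qquad \mathcal L(T,\Xi)=O(T^{1-2\gamma}).$$
*If $\psi$ is continuous and frontier independent and $\gamma=1/4$, the first bound improves to $O(\sqrt T)$. In both cases, the first bound also holds for $\mathcal R(T,\Xi)$.*

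The choice $\gamma=1/6$ gives regret $O(T^{2/3})$. With $\gamma=1/4$, the policy estimates the slopes of demand with error $t^{-1/4}$ and its level at the cartel price with error $t^{-1/2}$. Under Axiom 3, Lemma 2 shows that the first error enters only through its square.

### 4.3 | Lower bounds

**Theorem 5.** *Let $\psi$ be Pareto optimal. Each bound below holds for some $c>0$, all sufficiently large $T$, and all policies.*

*(i) If $\psi$ is discontinuous, then $\mathcal R(T,\Xi)\ge cT$ on some compact box.*

*(ii) If $\psi$ is continuous but not frontier independent, then on some compact box*
$$\mathcal R(T,\Xi)^2\big(1+\mathcal L(T,\Xi)\big)\ge cT^2\qquad\text{and}\qquad\mathcal R(T,\Xi)\ge cT^{2/3}.\tag5$$

*(iii) If $\psi$ is continuous and frontier independent, then $\mathcal R(T,\Xi)\ge c\sqrt T$ on every compact box.*

For part (ii), we increase $b_k$ by $h$ and $a_k$ by $h\psi_k(\theta)$. Demand at the cartel price is unchanged, so this step can be detected only by sacrificing efficiency. If (5) fails, $V$ must be constant along limits of chains of such steps. We show that these limits connect any two markets whose frontiers contain a given target, which yields Axiom 3.

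For Lipschitz notions, $\pi_\gamma$ attains the order of the product bound in (5) for every $\gamma\in[1/6,1/4]$.

*Remark 1.* Consider the collusive policy of Loots and den Boer (2023), with pooled sales and their tuning $\kappa_0=-1/2$. Its perturbations are $O(t^{-1/4})$. Their Theorem 5 gives $\mathbb P(\|\hat\theta_t-\theta\|\ge x)\le K_1t\exp(-K_2x^2\sqrt t)$ for small $x$, uniformly in $\theta$. Hence $\mathcal L=O(\sqrt T\ln T)$. For the four notions above, (5) then gives $\mathcal R\ge cT^{3/4}/\sqrt{\ln T}$. Under our criterion, the exponent $3/4$ is therefore exact for that policy, although it is not optimal for the problem.

For these notions, the difficulty is not confined to exceptional markets.

**Theorem 6.** *Let $n=2$, let $\psi$ be RPO, APO, NB, or JRM, and choose any policy for each horizon $T$. Then, for Lebesgue-almost every $\theta\in\Theta$,*
$$\limsup_{T\to\infty}T^{-2/3}\,\mathbb E_\theta\Big[\max_jR_j\Big]>0 .$$

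## 5 | DISCUSSION

**Contributions.** Approaching the frontier costs only order $\sqrt T$, while learning an agreed division can cost order $T^{2/3}$. Firms that want one rule for all logit markets avoid the higher cost exactly when they fix a revenue-sharing schedule in advance. In some markets, that schedule leaves a member no better off than under competition. Demand uncertainty thus creates a friction in cartel formation even when the members pool their data and never cheat. For Lipschitz notions the friction is sublinear, so it slows collusion without preventing it.

**The role of demand information.** The lower bounds allow pooled sales. The upper bounds need only $O(\ln T)$ periods in which prices reveal sales, and do not rely on the decoding conjecture of Loots and den Boer (2023, Section 3.2.2). These periods are deliberate signals, and we make no claim about their legality. We have not studied synchronization or incentives to deviate.

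**Extensions.** Our argument uses firm-specific price sensitivities. If all firms are known to share one sensitivity, only one uninformative direction remains and the bracket argument is unavailable. We leave the classification in that model open.

## SUPPORTING INFORMATION

Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on the horizon or on the policy in a lower bound. Exponentials and logarithms of vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $\mathbf e_k$ is the $k$th unit vector.

### EC.1 | Geometry of the frontier

**Proof of Lemma 1.** If all $m_j>0$, then $w_j-\lambda_j=\lambda_j/(b_jm_j)$. Hence $\sum_jw_j-1=\lambda_0(S-1)$, which proves that the two equations are equivalent.

Suppose that (1) holds. The left side of (2) equals
$$1-\sum_j\frac{r_j(q;\theta)}{m_j}=\lambda_0(q;\theta)\Big(1-\sum_j\frac{v_j(q_j)(q_j-m_j)}{m_j}\Big).$$
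With $z_j=b_j(q_j-p_j)$ we have $v_j(q_j)(q_j-m_j)=v_j(p_j)(1+z_j)e^{-z_j}/b_j$. Substituting $1=\sum_jv_j(p_j)/(b_jm_j)$ gives (2). In particular, $r(q;\theta)\ge r(p;\theta)$ implies $q=p$, so $p$ is Pareto optimal.

For the converse, fix $y\in\mathbb R^n$. The map $x\mapsto xv_j(x)$ is a decreasing diffeomorphism from $(1/b_j,\infty)$ onto $(0,e^{a_j-1}/b_j)$. For $0<z<\min_je^{a_j-1-y_j}/b_j$, let $p_j(z)>1/b_j$ solve $p_jv_j(p_j)=ze^{y_j}$. The function $z\mapsto S(p(z);\theta)$ has a positive derivative and increases from $0$ to $\infty$.

Hence exactly one solution $P(y,\theta)$ of (1) has revenues proportional to $e^y$. Define $g$ by
$$\ln r_j(P(y,\theta);\theta)=y_j+g(y,\theta),\qquad j=1,\dots,n.\tag6$$
By the implicit function theorem, $P$ and $g$ are smooth on $\mathbb R^n\times\Theta$.

Now let $p$ be Pareto optimal. All its entries are positive, since raising a zero price is a Pareto improvement. Take $y=\ln r(p;\theta)$. Pareto optimality gives $g(y,\theta)\le0$, so $r(p;\theta)\ge r(P(y,\theta);\theta)$. Therefore $p=P(y,\theta)$, and (1) holds. ∎

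Put $Y:=\ln V$ and $H_y:=\{\theta\in U:g(y,\theta)=0\}$. The set $H_y$ consists of the markets whose frontier contains $e^y$. We have
$$g(Y(\theta),\theta)=0,\qquad\psi(\theta)=P(Y(\theta),\theta).\tag7$$
Axiom 3 says that $Y\equiv y$ on $H_y$ for every $y\in Y(U)$.

**Lemma EC.1.**

*(a) With $w$ and $\lambda$ evaluated at $P(y,\theta)$,*
$$dg=-\sum_jw_j\,dy_j+\sum_j(w_j-\lambda_j)(da_j-P_j\,db_j).\tag8$$
*In particular, $g$ strictly increases in each $a_j$, and strictly decreases in each $b_j$ and each $y_j$.*

*(b) For $y\in\mathbb R^n$, $b\in(0,\infty)^n$, and positive weights $\omega$ summing to one, there is a unique $\eta(y,\omega,b)=(a,b)\in\Theta$ at which $g(y,\cdot)=0$ and $w=\omega$. The map $\eta$ is continuous.*

*(c) Every nonempty $H_y$ is a connected smooth hypersurface.*

*Proof.* (a) By (2), $P$ maximizes $q\mapsto\sum_jr_j(q;\theta)/m_j$, so $\sum_jw_j\nabla_q\ln r_j=0$ at $P$. At fixed prices,
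$$d\ln r_j=(da_j-P_jdb_j)-\sum_k\lambda_k(da_k-P_kdb_k).$$
Differentiating (6), multiplying by $w_j$, and summing gives (8). The signs follow from $w_j>\lambda_j>0$.

(b) The requirements force
$$p_j=\frac{e^{y_j}}{\omega_j}+\frac1{b_j},\qquad\lambda_j=\frac{e^{y_j}}{p_j},\qquad a_j=b_jp_j+\ln\frac{\lambda_j}{1-\sum_k\lambda_k}.$$
These formulas are well defined because $\lambda_j<\omega_j$. By Lemma 1, they meet the requirements.

(c) Smoothness follows from (8). Reparametrize each coordinate interval monotonically, so that $U$ becomes $\mathbb R^{2n}$ and $g(y,\cdot)$ strictly increases in every coordinate. Every line $x+t\mathbf 1$ has points below and points above a given point of $H_y$. It therefore meets $H_y$ exactly once. By strict monotonicity, the meeting point depends continuously on $x$. Thus $H_y$ is a continuous image of $\mathbb R^{2n}$. ∎

We use the **Chow–Rashevskii theorem** (Agrachev & Sachkov, 2004, Chapter 5): if a family of smooth vector fields on a connected manifold, together with its iterated Lie brackets, spans every tangent space, then any two points are joined by finitely many integral curves of the fields, each run forward or backward.

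**Lemma EC.2.** *Fix $y$, and define vector fields on $U$ by*
$$X_k^y:=\frac{\partial}{\partial b_k}+P_k(y,\theta)\frac{\partial}{\partial a_k},\qquad k=1,\dots,n.$$
*Then $X_k^yP=c_k\nu$ for a nowhere vanishing function $c_k$. The fields $X_k^y$ and the brackets $[X_1^y,X_l^y]$, $l\ge2$, span every tangent space of $H_y$. Consequently, any two points of $H_y$ are joined within $H_y$ by finitely many integral curves of the fields $\pm X_k^y$.*

*Proof.* By (8), $X_k^yg=0$, so the fields and their brackets are tangent to $H_y$. Write (6) as
$$\ln P_j+a_j-b_jP_j+\ln\lambda_0=y_j+g$$
and apply $X_k^y$. Since $X_k^ya_j-P_jX_k^yb_j=0$, we obtain $X_k^yP_j=c_k\nu_j$, where $c_k:=X_k^y\big(\ln\lambda_0(P;\theta)\big)$.

Suppose that $c_k=0$ at some point. Then $X_k^y$ annihilates every $P_j$ and every $v_j$ at that point. This gives $X_k^yS=-v_kP_k/(b_kP_k-1)^2\ne0$, which contradicts $S(P;\theta)\equiv1$.

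It follows that the brackets
$$[X_1^y,X_l^y]=c_1\nu_l\frac{\partial}{\partial a_l}-c_l\nu_1\frac{\partial}{\partial a_1},\qquad l=2,\dots,n,$$
are linearly independent. They have no $b$-components, so together with $X_1^y,\dots,X_n^y$ they span a space of dimension $2n-1=\dim H_y$. The last assertion follows from Lemma EC.1(c) and the Chow–Rashevskii theorem. ∎

### EC.2 | Proofs for Subsection 2.2

**Proof of Theorem 1.** A notion is a sharing schedule if and only if any two vectors in $V(U)$ are comparable componentwise. Comparable points of one frontier coincide, so a sharing schedule satisfies Axiom 3.

For continuity, let $\theta_i\to\theta$ and suppose that $Y_k(\theta_i)\ge Y_k(\theta)+\epsilon$ for all $i$, where $\epsilon>0$. Comparability gives $Y(\theta_i)\ge Y(\theta)+\epsilon\mathbf e_k$. Hence
$$0=g(Y(\theta_i),\theta_i)\le g(Y(\theta)+\epsilon\mathbf e_k,\theta_i)\longrightarrow g(Y(\theta)+\epsilon\mathbf e_k,\theta)<0,$$
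a contradiction. Downward jumps are excluded symmetrically. Thus $Y$ is continuous, and so is $\psi$ by (7).

Conversely, let $U=\Theta$, assume Axiom 3, and suppose that $y,y'\in Y(\Theta)$ are incomparable. Some $y_k'$ exceeds $y_k$, so there are positive weights $\omega$ summing to one with $\sum_j\omega_je^{y_j'-y_j}>1$. In the market $\eta=\eta(y,\omega,\mathbf 1)$, identity (2) gives $\sum_j\omega_je^{-y_j}r_j(q;\eta)\le1$ for all $q$. Taking $q=P(y',\eta)$ shows that $g(y',\eta)<0=g(y,\eta)$.

By symmetry, $g(y',\cdot)>g(y,\cdot)$ in some other market. Since $\Theta$ is connected, the two functions agree somewhere. Multiplying $b$ by $e^t$ scales the frontier by $e^{-t}$, and so subtracts $t$ from both functions. They therefore have a common zero. Axiom 3 now gives $y=y'$, a contradiction. ∎

**Proof of Theorem 2.** (i) Keep $a$ fixed, and let $M_j:=\max_{x\ge0}xe^{a_j-x}/(1+e^{a_j-x})$. At all prices, $r_j\le M_j/b_j$. In equilibrium $b_kp_k>1$ for all $k$, so $1+\sum_{k\ne j}v_k\le A_j$. Since firm $j$ plays a best response, $r_j^{\rm NE}\ge M_j/(A_jb_j)$.

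Label the two firms 1 and 2, and choose admissible sensitivities $\beta_j^+>A_j\beta_j^-$. Suppose that Axioms 1–3 hold. Take $\theta\in U$ with $b_1=\beta_1^+$ and $b_2=\beta_2^-$, and let $y=Y(\theta)$. Then
$$V_1(\theta)\le M_1/\beta_1^+,\qquad V_2(\theta)>M_2/(A_2\beta_2^-)>M_2/\beta_2^+ .$$
Lowering $b_1$ to $\beta_1^-$ makes $g(y,\cdot)$ positive. Subsequently raising $b_2$ to $\beta_2^+$ makes it negative, because firm 2 can no longer earn $V_2(\theta)$. So some $\theta'\in H_y$ has intercepts $a$ and $b_1'=\beta_1^-$. By Axiom 3,
$$V_1(\theta')=V_1(\theta)\le M_1/\beta_1^+<M_1/(A_1\beta_1^-)\le r_1^{\rm NE}(\theta').$$
This contradicts Axiom 1.

(ii) We recall the definitions. RPO and APO select the Pareto optimal prices that equalize $r_j/r_j^{\rm NE}$ and $r_j-r_j^{\rm NE}$, respectively. NB maximizes $\prod_j(r_j-r_j^{\rm NE})$ over prices at which both factors are positive. These three notions are uniquely defined, smooth, and Pareto optimal (Loots & den Boer, 2023, Theorems 1–3). By (2), JRM is given by $\psi_j=m+1/b_j$, where $m>0$ is the unique value for which (1) holds. It is smooth by the implicit function theorem, and $m=V_1+V_2$ because $w_1+w_2=1$.

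We prove the stronger statement that, for each of the four notions,
$$dV\text{ does not vanish on the tangent space of }H_{Y(\theta)}\text{ at }\theta,\text{ for any }\theta.\tag9$$
By (8), this tangent space contains a direction $\xi$ with $da=0$ and $db_1>0>db_2$.

The quantity $b_jr_j$ depends only on $a$ and the products $b_kp_k$. Hence $b_jr_j^{\rm NE}$ depends only on $a$, and so does $b_jV_j$ under RPO and NB. For these two notions, $dV_1(\xi)<0$. Under APO, $V_1-V_2=r_1^{\rm NE}-r_2^{\rm NE}$ has a negative derivative along $\xi$.

Under JRM, $dV(\xi)=0$ would give $dm(\xi)=0$. But then
$$\ln\frac{V_1}{V_2}=\ln\frac{m+1/b_1}{m+1/b_2}+a_1-a_2-(b_1-b_2)m$$
would have a negative derivative along $\xi$, a contradiction. ∎

**Proof of Lemma 2.** Let $y=Y(\theta)$ and $\Delta=Y(\theta')-y$, and let $w$ be the weights at $\psi(\theta)$. We may assume $\Delta\ne0$.

Note that $\theta=\eta(y,w,b)$. By continuity and compactness, there is a $\rho>0$, independent of $\theta\in\Xi$, with the following property. Whenever $\sum_j\zeta_j=0$ and $\|\zeta\|\le\rho$, the market $\eta_\zeta:=\eta(y,w+\zeta,b)$ is defined and lies in a fixed compact subset of $U$.

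Axiom 3 gives $Y(\eta_\zeta)=y$. It also gives $g(y+\Delta,\eta_\zeta)\ne0$, since otherwise $Y(\eta_\zeta)=y+\Delta$. Therefore
$$g(y+\Delta,\eta_\zeta)=-(w+\zeta)\cdot\Delta+O(\|\Delta\|^2)$$
has the same sign for all these $\zeta$.

Let $\Delta^\perp$ be the component of $\Delta$ orthogonal to $\mathbf 1$. Taking $\zeta=\pm\rho\Delta^\perp/\|\Delta^\perp\|$ yields
$$\rho\|\Delta^\perp\|\le|w\cdot\Delta|+C\|\Delta\|^2,$$
which holds trivially if $\Delta^\perp=0$. Since $\Delta=\Delta^\perp+(w\cdot\Delta-w\cdot\Delta^\perp)\mathbf 1$, it follows that $\|\Delta\|\le C(|w\cdot\Delta|+\|\Delta\|^2)$.

Next, expand $0=g(y+\Delta,\theta')$ around $(y,\theta)$ using (8). This gives
$$|w\cdot\Delta|\le C\big(\Gamma_{\psi(\theta)}(\theta,\theta')+\|\theta'-\theta\|^2+\|\Delta\|^2\big).$$
Combine the last two bounds. By uniform continuity of $Y$, the term $C\|\Delta\|^2$ is at most $\|\Delta\|/2$ when $\|\theta'-\theta\|$ is below a fixed threshold. This proves (3) for such pairs. For the remaining pairs, (3) follows from boundedness of $V$. Finally, (3) and (7) show that $\psi$ is Lipschitz on $\Xi$. ∎

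### EC.3 | Proof of the upper bounds

We first record some estimates. Let $\bar R_j:=\sum_{t\le T}(V_j(\theta)-r_j(p(t);\theta))$. The difference $R_j-\bar R_j$ is a sum of martingale differences whose conditional variances are at most $\sup_{x\ge0}x^2e^{a_j-b_jx}$. Hence, for every policy and all $\theta\in\Xi$,
$$\mathbb E_\theta R=\mathbb E_\theta\bar R,\qquad\mathbb E_\theta\|R-\bar R\|\le C\sqrt T.\tag{10}$$

Now let $\psi$ be continuous, so that the $m_j$ are bounded above and away from zero on $\Xi$. By (2), for all $\theta\in\Xi$ and $q\in[0,\infty)^n$,
$$c\min\{1,\|q-\psi(\theta)\|^2\}\le\ell_\theta(q)\le C\|q-\psi(\theta)\|^2.\tag{11}$$
Moreover, $L=\sum_j\bar R_j/m_j\ge0$ on every sample path, which implies $\|\bar R\|\le C\max_j\bar R_j$. Together with (10), this gives
$$0\le\mathbb E_\theta L\le C\,\mathbb E_\theta\max_jR_j,\qquad \mathbb E_\theta\|R\|\le C\Big(\mathbb E_\theta\max_jR_j+\sqrt T\Big).\tag{12}$$

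**Proof of Theorem 4.** Let $D_i:=\|\hat\theta_i-\theta\|$ and $Z_i:=\max_z\|\lambda(q^{i,z};\theta)-f^{i,z}\|$. Conditioning on the earlier epochs gives $\mathbb E Z_i^2\le2/N_i$.

By step (C), the vectors $\lambda(q^{i,z};\hat\theta_i)$ and $\lambda(q^{i,z};\theta)$ differ by at most $2Z_i$. All prices used are bounded, so all choice probabilities are bounded away from zero. Since $a_j-b_jq_j=\ln(\lambda_j/\lambda_0)$, we get
$$\Gamma_{q^{i,z}}(\theta,\hat\theta_i)\le CZ_i,\qquad z=0,1.$$
The two price vectors differ by at least $c\varepsilon_i$ in every coordinate. Subtracting the corresponding utility errors bounds the error in $b$, and then the error in $a$:
$$D_i\le CZ_i/\varepsilon_i,\qquad\mathbb E D_i^2\le CN_i^{2\gamma-1}.\tag{13}$$
The second bound also holds for $i=0$, with $N_0=1$.

For any $q,q'$ we have $\Gamma_q(\theta,\hat\theta_i)\le\Gamma_{q'}(\theta,\hat\theta_i)+\|q-q'\|D_i$. Since $\|q^{i,0}-\psi(\theta)\|\le CD_{i-1}$, it follows that
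$$\Gamma_{\psi(\theta)}(\theta,\hat\theta_i)\le C(Z_i+D_{i-1}D_i).\tag{14}$$

Let $i\ge1$, and let $q$ be $q^{i+1,0}$ or $q^{i+1,1}$. Then $\|q-\psi(\theta)\|\le C(D_i+\varepsilon_i)$. By (11), (13), and $\gamma\le1/4$, we obtain $\mathbb E\ell_\theta(q)\le CN_i^{-2\gamma}$.

By (4), $\|r(q;\hat\theta_i)-V(\hat\theta_i)\|\le C\varepsilon_i^2$. Hence
$$\|r(q;\theta)-V(\theta)\|\le C\,\Gamma_q(\theta,\hat\theta_i)+C\varepsilon_i^2+\|V(\hat\theta_i)-V(\theta)\|.\tag{15}$$
The right side is at most $C(D_i+\varepsilon_i^2)$. Because $\gamma\ge1/6$, its expectation is at most $CN_i^{\gamma-1/2}$.

If $\psi$ is continuous and frontier independent, Lemma 2 and (14) bound the right side of (15) by
$$C\big(Z_i+D_{i-1}^2+D_i^2+\varepsilon_i^2\big).$$
For $\gamma=1/4$, this has expectation at most $CN_i^{-1/2}$.

Multiply these bounds by $2N_{i+1}$ and sum over the epochs that begin by time $T$. The sums are geometric and have the stated orders. The first epoch and the additional periods contribute $O(\ln T)$. The bounds on $\mathcal R$ follow from (10). ∎

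### EC.4 | Proofs of the lower bounds

Define
$$X_k(\theta):=\frac{\partial}{\partial b_k}+\psi_k(\theta)\frac{\partial}{\partial a_k},$$
which we also view as a vector in $\mathbb R^{2n}$. By (7), $X_k(\theta)=X_k^{Y(\theta)}(\theta)$.

**Lemma EC.3.** *Let $\psi$ be continuous and let $\Xi$ be a compact box. There is a constant $K$ such that the following holds for every policy and horizon. Suppose that $\theta$ and $\theta'=\theta+hX_k(\theta)$ lie in $\Xi$, where $h\in\mathbb R$, and that $Kh^2\,\mathbb E_\theta L\le1/2$. If $F,F'$ are nonnegative functions of the history and $F+F'\ge x$ for a constant $x$, then*
$$\mathbb E_\theta F+\mathbb E_{\theta'}F'\ge x/2.$$
*In particular,*
$$T\,\|V(\theta')-V(\theta)\|\le2\big(\mathbb E_\theta\|R\|+\mathbb E_{\theta'}\|R\|\big).\tag{16}$$

*Proof.* At prices $q$, the two markets differ only in the mean utility of product $k$, which shifts by $h(\psi_k(\theta)-q_k)$. The second derivative of the log-partition function in that utility is $\lambda_k(1-\lambda_k)$. Along the segment from $\theta$ to $\theta'$, it is at most $Ce^{-cq_k}$. By Taylor's theorem and (11), the Kullback–Leibler divergence for one period is at most
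$$Ch^2(q_k-\psi_k(\theta))^2e^{-cq_k}\le Kh^2\ell_\theta(q).$$
By the chain rule, the divergence between the laws of the history is at most $Kh^2\mathbb E_\theta L\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Integrating $F+F'$ against the minimum of the two laws proves the first claim.

For (16), note that on every history the shortfall vectors under $\theta'$ and $\theta$ differ by $T(V(\theta')-V(\theta))$. ∎

**Proof of Theorem 5(i).** Let $\theta$ be an interior point of $\Xi$, and suppose that $\inf_T\mathcal R^*(T,\Xi)/T=0$. We show that $\psi$ is continuous at $\theta$.

Given $\delta>0$, choose a horizon and a policy with $\mathcal R(T,\Xi)\le\delta T$. Let $G(\theta')$ be its expected average revenue vector in market $\theta'$. The functions $\lambda(q;\cdot)$ and $r(q;\cdot)$ are bounded and Lipschitz on $\Xi$, uniformly in $q$. Since $T$ is fixed, the law of the history is continuous in total variation, and $G$ is continuous.

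We have $V_j\le G_j+\delta$ on $\Xi$. At $\theta$, identity (2) gives $\sum_j(V_j(\theta)-G_j(\theta))/m_j\ge0$. Hence $G_j(\theta)\le V_j(\theta)+C_\theta\delta$, where $C_\theta$ does not depend on $\delta$. Letting $\theta'\to\theta$ and then $\delta\to0$ yields
$$\limsup_{\theta'\to\theta}Y_j(\theta')\le Y_j(\theta)\qquad\text{for all }j.$$
Suppose that $\theta_i\to\theta$ and $Y_k(\theta_i)\le Y_k(\theta)-\epsilon$ for some $\epsilon>0$. Then
$$0=g(Y(\theta_i),\theta_i)\ge g\big(Y(\theta)-\epsilon\mathbf e_k+o(1)\mathbf 1,\theta_i\big)\longrightarrow g(Y(\theta)-\epsilon\mathbf e_k,\theta)>0,$$
a contradiction. Thus $Y$, and hence $\psi$, is continuous at $\theta$. ∎

**Proof of Theorem 5(ii).** Let $\psi$ be continuous. For a box, a horizon, and a policy, put
$$\delta:=\frac{\mathcal R+\sqrt T}{T},\qquad\sigma:=\delta\sqrt{1+\mathcal L}.$$
Suppose that, on every compact box, $\sigma$ can be made arbitrarily small. We show in three steps that $\psi$ is frontier independent.

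*Step 1: an uninformative step barely changes the target.* Fix $\Xi$. Take a horizon and a policy with small $\sigma$, and let $h:=\sqrt{\sigma/(1+\mathcal L)}$. Then $h\le\sqrt\sigma$, $h^2\mathcal L\le\sigma$, and $\delta=\sqrt\sigma\,h$. Since $V$ is bounded away from zero on $\Xi$, (12) and (16) give
$$\|Y(\theta\pm hX_k(\theta))-Y(\theta)\|\le C\sqrt\sigma\,h\tag{17}$$
whenever both arguments lie in $\Xi$.

*Step 2: the target is constant along integral curves.* Let $\vartheta:[0,\tau]\to H_y$ be an integral curve of $\pm X_k^y$ with $Y(\vartheta(0))=y$. Choose $\Xi$ with the curve in its interior, and take $\sigma$ and $h$ as in Step 1. Using the same sign as the curve, define
$$\theta_0:=\vartheta(0),\qquad\theta_{l+1}:=\theta_l\pm hX_k(\theta_l),\qquad 0\le l<\lfloor\tau/h\rfloor.$$
As long as $\theta_0,\dots,\theta_l\in\Xi$, summing (17) gives $\|Y(\theta_l)-y\|\le C\tau\sqrt\sigma$. By (7) and smoothness of $P$,
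$$\|X_k(\theta_l)-X_k^y(\theta_l)\|\le C\sqrt\sigma,$$
where constants may now depend on the curve. Since $X_k^y$ is smooth, the errors $E_l:=\|\theta_l-\vartheta(lh)\|$ satisfy
$$E_{l+1}\le(1+Ch)E_l+Ch(\sqrt\sigma+h),\qquad E_0=0.$$
Hence $E_{l+1}\le C\sqrt\sigma$, uniformly in $l$. For small $\sigma$ this keeps $\theta_{l+1}$ inside $\Xi$, so by induction the estimates hold for the whole sequence.

As $\sigma\to0$, the last point of the sequence tends to $\vartheta(\tau)$, and its $Y$-value tends to $y$. By continuity, $Y(\vartheta(\tau))=y$.

*Step 3: the target is constant on $H_y$.* Let $y=Y(\theta)$ and $\theta'\in H_y$. By Lemma EC.2, finitely many curves as in Step 2 lead from $\theta$ to $\theta'$. Thus $Y(\theta')=y$, which is Axiom 3.

Consequently, if Axiom 3 fails, then on some compact box
$$(\mathcal R+\sqrt T)^2(1+\mathcal L)\ge cT^2$$
for all horizons and policies. By (12), $1+\mathcal L\le C(\mathcal R+\sqrt T)$, and so $\mathcal R+\sqrt T\ge cT^{2/3}$. For large $T$ this forces $\mathcal R\ge\sqrt T$, and both inequalities in (5) follow. ∎

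**Proof of Theorem 5(iii).** Take $\theta$ in the interior of $\Xi$. Put $h=T^{-1/4}$ and $\theta'=\theta+hX_1(\theta)$, which lies in $\Xi$ for large $T$. Since $\Gamma_{\psi(\theta)}(\theta,\theta')=0$, Lemma 2 gives $Y(\theta')=Y(\theta)+O(h^2)$. By (7) and Lemma EC.2,
$$\psi(\theta')=\psi(\theta)+hc_1\nu+O(h^2),\qquad c_1\ne0.$$
So (11) gives $\ell_\theta(q)+\ell_{\theta'}(q)\ge ch^2$ for all $q$, once $T$ is large.

Either $Kh^2\mathcal L>1/2$, or Lemma EC.3 applied to the two efficiency losses gives $2\mathcal L\ge cTh^2/2$. In both cases $\mathcal L\ge c\sqrt T$, and (12) completes the proof. ∎

**Proof of Theorem 3 and Corollary 1.** Parts (i) and (ii) of Theorem 5 show that (a) implies (c). Lemma 2, Theorem 4, and Theorem 5(iii) show that (c) implies (b). Clearly (b) implies (a). The statement for $U=\Theta$ follows from Theorem 1.

The first claim of the corollary now follows from Theorem 2(i). For the second, the upper bound is Theorem 4 with $\gamma=1/6$. For the lower bound, apply Theorems 2(ii) and 5(ii) with $U$ equal to the interior of the given box. Both $\mathcal R$ and $\mathcal L$ are nondecreasing in $\Xi$, so (5) holds on the given box. ∎

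**Proof of Theorem 6.** We first show that $\mathcal N:=\{\theta:X_1V=X_2V=0\}$ is a null set. The gradient of a smooth function vanishes almost everywhere on its zero set, because the remaining zeros form a hypersurface. Applying this to the components of $X_1V$ and $X_2V$ gives $[X_1,X_2]V=0$ almost everywhere on $\mathcal N$.

At such a point $\theta$, let $y=Y(\theta)$. Since $X_kY=0$ there, (7) gives $X_k\psi=X_k^yP$. Hence $[X_1,X_2]=[X_1^y,X_2^y]$ at $\theta$. By Lemma EC.2, $dV$ vanishes on the tangent space of $H_y$, contrary to (9). So no such point exists, and $\mathcal N$ is null.

Suppose that the theorem fails. The functions $\theta\mapsto\mathbb E_\theta\max_jR_j$ are measurable and nonnegative. By Egorov's theorem and the preceding paragraph, there are an index $k$ and a compact set $B$ of positive measure such that $\|X_kV\|\ge c$ on $B$ and
$$\epsilon_T:=T^{-2/3}\sup_{\theta\in B}\Big(\mathbb E_\theta\max_jR_j+\sqrt T\Big)\longrightarrow0.$$
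Choose $\Xi$ with $B$ in its interior, and an open set $O\supset B$ with measure $|O|<\frac32|B|$. For small $h$, the map $\theta\mapsto\theta+hX_k(\theta)$ is injective on $\Xi$, has Jacobian determinant above $1/2$, and sends $B$ into $O$. The image of $B$ must therefore meet $B$.

Take $h=T^{-1/3}$. For large $T$ there is thus a $\theta\in B$ with $\theta+hX_k(\theta)\in B$. By (12), $h^2\mathbb E_\theta L\le C\epsilon_T\to0$, so (16) applies. Its left side is at least $cTh/2=cT^{2/3}/2$ by smoothness of $V$. Its right side is at most $C\epsilon_TT^{2/3}$ by (12). This is a contradiction for large $T$. ∎
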